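# Robust and adaptive estimation for linear regression with asymmetric log-concave errors, with full efficiency in log-gamma regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an estimate for linear regression with intercept that improves on the MM-estimates of Bianco, García Ben and Yohai. At every sample of full rank, its breakdown point is the largest possible for a regression equivariant estimate. Let $n$ be the sample size, $p$ the number of coefficients, and $L$ a tuning constant between $p+\log n$ and a small multiple of $n$. For every design of full rank, two further properties hold with probability at least $1-e^{-L}$. If the errors are log-gamma, of any shape, and there are no outliers, the estimate equals the maximum likelihood estimate. If the errors have any unknown log-concave density, and the number $m$ of outliers is below the breakdown limit, the error of the slopes is at most twice the error that $C(L+m)$ outliers can force, with probability $e^{-CL}$, on any estimate that knows the density. The constants are absolute but are not evaluated, and no fast algorithm is given.

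## 1 Introduction

Bianco, García Ben and Yohai (2003) carried the MM-estimates of Yohai (1987) over to regression with log-gamma errors by applying a bounded loss to the deviance residuals. Their Theorems 8 and 9 give a breakdown point near 0.5 together with any prescribed asymptotic efficiency $e<1$.

Full efficiency has been sought through adaptive rejection of outliers. See Gervini and Yohai (2002) for normal errors, and Marazzi and Yohai (2004), Agostinelli et al. (2017) and Amiguet et al. (2017) for asymmetric models. Maronna and Yohai (2015) instead maximize the likelihood near a robust fit. In all these proposals, efficiency refers to a specified parametric family.

Finite sample bounds are known in several settings. For normal errors and covariates, Gao (2020) obtained the rate $\sqrt{p/n}+\varepsilon$ under a fraction $\varepsilon$ of contamination. Baraud and Chen (2020) allow any design in a given one-parameter exponential family. With $m$ outliers, their summed squared Hellinger loss has order $m+p\log(en/p)$.

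The work closest to ours is Compton and Schramm (2026), where the error density is unknown. For symmetric log-concave errors, well conditioned sub-Gaussian covariates and no outliers, their polynomial time estimate attains, with probability $1-\delta$, the Hellinger modulus of Donoho and Liu (1991) evaluated at a multiple of $p\log^4(n/\delta)/n$. Their symmetry assumption, however, excludes log-gamma errors.

In this paper we define *ladder estimates* for models with intercept. They have the maximal breakdown point. When $p+\log(n/\delta)$ is at most a small multiple of $n$, they also have the following properties for every design of full rank, with probability $1-\delta$.

- Under the log-gamma model they coincide with the maximum likelihood estimate (MLE).
- Under any log-concave density, symmetric or not, their slopes attain a two-point lower bound, up to constants, for any number of outliers below the breakdown limit. The precise sense is given after Theorem 3.

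For regular designs without outliers, the second property gives the Hellinger modulus at a multiple of $(p+\log(n/\delta))/n$. We do not claim that ladder estimates can be computed in polynomial time.

Section 2 presents the models. Section 3 introduces the tests on which the estimates are based, and Section 4 an auxiliary scale. Section 5 contains the definition of the estimates and the main theorems. The longer proofs are in Section 6.

## 2 Regression models with log-concave errors

We observe $Z=\{(\mathbf x_i,y_i)\}_{i\le n}$, where
$$y_i=\mathbf x_i'\beta_0+u_i,$$
and we put $r_i(\beta)=y_i-\mathbf x_i'\beta$. We use the following assumptions.

**A1.** The $\mathbf x_i$ are nonrandom, span $\mathbb R^p$, and have last component 1.

**A2.** The $u_i$ are i.i.d. with a log-concave density $f$ whose maximum is at 0.

**A3.** The tuning constant $L$ satisfies $p+\log n\le L\le \epsilon_0n$.

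Random designs are covered by conditioning, and the position of the mode only fixes the intercept. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants. The absolute constant $\epsilon_0$ is small and is chosen last. In particular, A3 forces $n$ to be large.

Let $\sigma=1/f(0)$, let $F$ be the error distribution function, and let $\bar F=1-F$. Both $F$ and $\bar F$ are log-concave (Bagnoli and Bergstrom (2005)), so $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing. Hence
$$f(v)\ge F(v)f(w)\quad(v\le w),\qquad f(v)\ge \min\{F(v),\bar F(v)\}/\sigma. \tag{2.1}$$
The second inequality shows that the median lies in $[-\sigma,\sigma]$, and that each tail at distance $\sigma y$ from the median has mass at most $e^{-y}/2$.

The log-gamma regression (LGR) model is the case
$$f(u)=g(u,\alpha)=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}e^{-\alpha h(u)},\qquad h(u)=e^u-u-1.$$
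Here $1/\sigma\asymp\min(\alpha,\sqrt\alpha)$. The MLE $\widehat\beta^{ML}$ is the unique minimizer of $\sum h(r_i(\beta))$.

Let $\mathcal Z_m$ be the set of samples obtained from $Z$ by replacing at most $m$ observations. The new responses and covariates are arbitrary, apart from the intercept component. The finite sample breakdown point $\varepsilon^*(Z,\widehat\beta)$ is the least $m/n$ for which $\widehat\beta$ is unbounded on $\mathcal Z_m$. Put
$$k=\max_{\theta\ne0}\#\{i:\mathbf x_i'\theta=0\}.$$

With $f_t=f(\cdot-t)$ and $\lambda\ge1$, we measure an error $t$ in a fitted value by
$$D_\lambda(t)=\int\min\Big\{\lambda\frac{(f-f_t)^2}{f+f_t},\ |f-f_t|\Big\}. \tag{2.2}$$
The function $D_1$ lies between $\int(\sqrt f-\sqrt{f_t})^2$ and twice this quantity. As $\lambda$ grows, $D_\lambda$ increases to the $L^1$ distance. The truncation reflects the clipped likelihood ratios of Huber (1965). By unimodality,
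$$D_\lambda(t)\le2\min(1,|t|/\sigma). \tag{2.3}$$

## 3 Ladder tests

We test a value $\beta$ by comparing its residuals on the two sides of every hyperplane in the covariate space. Searching over all directions goes back to the projection estimates of Maronna and Yohai (1993). Compton and Schramm (2026) compare two such groups through the number of residuals in one interval. Our statistic combines all the scales of a tail at once.

Put
$$\rho(z)=\min(1,\max(z,0)),\qquad \omega(z)=\min(1,z^2),\qquad N=\lceil\log_2n\rceil.$$
Given $\ell>0$, let $\ell_j=2^{-j}\ell$. A *ladder with unit $\ell$* is a real sequence $a_0<\dots<a_N$ such that $a_j-a_{j-1}=n_j\ell_j$, where the $n_j$ are integers with
$$n_j\ge6,\qquad n_1\le n,\qquad n_2+\dots+n_N\le13N. \tag{3.1}$$
There are at most $n^C$ choices of $(n_j)$, and $a_0$ is arbitrary. Define
$$\psi(r,z)=\sum_{j=0}^Nw_j(z)\,\rho\Big(\frac{r-a_j}{3\ell_j}\Big),$$
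where $w_0(z)=\rho(z)$ and $w_j(z)=\rho(2^jz)-\rho(2^{j-1}z)$ for $j\ge1$. Let $s(r)=2^j$ for the largest $j$ with $a_j<r$, and let $s(r)=1$ if there is no such $j$.

The function $\psi$ takes values in $[0,1]$, is nondecreasing in $r$, and vanishes for $z\le0$. The intervals $(a_j,a_j+3\ell_j)$ are disjoint. Therefore $\psi(r,z)$ is a convex combination of $0$, $\rho(s(r)z/2)$ and $\rho(s(r)z)$, with weights depending only on $r$.

For $\mathbf r\in\mathbb R^n$, $\theta\in\mathbb R^p$ and $z_i=\mathbf x_i'\theta$, set
$$T(\mathbf r,\theta)=\frac1n\sum_{i,i'}1\{z_{i'}\le0\}\big[\psi(r_i,z_i)-\psi(r_{i'},z_i)\big],\qquad
V(\mathbf r,\theta)=\frac1n\sum_{i,i'}\omega\big(z_is(r_{i'})\big).$$
For $\kappa\ge1$, we say that $\beta$ *passes the $(\kappa,m)$ test with unit $\ell$* if
$$|T(\mathbf r,\theta)|\le\kappa\Big(\sqrt{LV(\mathbf r,\theta)}+L+m\Big) \tag{3.2}$$
for $\mathbf r=\pm(r_i(\beta))_{i\le n}$, all $\theta$, and all ladders with unit $\ell$. The outcome does not depend on the intercept of $\beta$.

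Replacing $m$ observations changes $T$ by at most $4m$ and $V$ by at most $2m$. This gives the following stability property.

**(S)** If $\beta$ passes the $(\kappa,m)$ test on a sample, it passes the $(6\kappa,m)$ test, with the same unit, on any sample that differs in at most $m$ observations.

### 3.1 Level

The next lemma is our main tool. It places no condition on the distribution of the vectors, and no logarithm multiplies $p$. Lemmas 1–3 are proved in the Appendix.

**LEMMA 1.** *Let $(\xi_i,\varphi_i)$, $i\le n$, be independent pairs. Here $\xi_i$ is a random vector in $\mathbb R^p$, and $\varphi_i$ is a random 2-Lipschitz function that vanishes at 0 and is constant on each of $(-\infty,-2]$ and $[2,\infty)$. Put $V_0(\theta)=\sum E\,\omega(\xi_i'\theta)$. If $L\ge p+\log n$ and $A\ge1$, then with probability at least $1-e^{-AL}$, for all $\theta,\eta\in\mathbb R^p$,*
$$\Big|\sum_i1\{\mathbf x_i'\eta\le0\}\big[\varphi_i(\xi_i'\theta)-E\varphi_i(\xi_i'\theta)\big]\Big|\le C_A\Big(\sqrt{LV_0(\theta)}+L\Big),$$
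*where $C_A$ depends only on $A$.*

Taking $\eta=0$ removes the indicator. Since $n\le e^L$, the lemma can be applied to $n^C$ choices of the pairs simultaneously.

**LEMMA 2.** *Assume A1–A3. There is an absolute constant $\kappa_0$ such that the following holds with probability at least $1-e^{-4L}$. The value $\beta_0$ passes the $(\kappa_0,0)$ test for every unit that is an integer power of 2 in $[\sigma/n^2,n^2\sigma]$. Moreover,*
$$\sum_i|u_i|\lesssim n\sigma,\qquad \sup_\theta\Big|\sum_i\big[1\{u_i\le\mathbf x_i'\theta\}-F(\mathbf x_i'\theta)\big]\Big|\lesssim\sqrt{nL}. \tag{3.3}$$

### 3.2 Power

Let $\ell^*$ be the integer power of 2 in $(\sigma/128,\sigma/64]$.

**LEMMA 3.** *Assume A1–A3. There are even functions $\Delta_\lambda$, $\lambda\ge1$, nondecreasing on $[0,\infty)$, with the following properties.*

(a) *For all $t$,*
$$\Delta_\lambda(2t)\le4\Delta_\lambda(t),\qquad \Delta_\lambda(t)\ge\rho(\lambda|t|/\sigma)\rho(|t|/\sigma),\qquad D_\lambda(t)\lesssim\Delta_\lambda(t)+1/n.$$

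(b) *With probability at least $1-e^{-4L}$, the following holds for all $\beta$, $\kappa\ge1$ and $m\in\{0,\dots,n\}$. If $\beta$ and $\beta_0$ pass the $(\kappa,m)$ test with unit $\ell^*$, then*
$$\sum_i\Delta_\lambda\big(\mathbf x_i'(\beta-\beta_0)-\mu\big)\lesssim\kappa^2(L+m),$$
*where $\lambda=1+m/L$ and $\mu$ is a median of the numbers $\mathbf x_i'(\beta-\beta_0)$.*

Let $G$ be the set of error vectors $\mathbf u$ in the events of both Lemma 2 and Lemma 3. It does not depend on $\beta_0$, and $P(\mathbf u\notin G)\le e^{-3L}$.

## 4 Trimmed scale estimates

Call $J\subset\{1,\dots,n\}$ *admissible* if $(\mathbf x_i)_{i\in J}$ still spans $\mathbb R^p$ after any $n-|J|$ or fewer of its members are deleted. An admissible set has more than $n/2$ elements, and under A1 the full set is admissible. Define
$$S(\beta)=\min_{J\text{ admissible}}\frac1n\sum_{i\in J}|r_i(\beta)|,\qquad \widehat s=\min_\beta S(\beta).$$

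**LEMMA 4.** *Let $Z$ satisfy A1, let $m<(n-k)/2$, and let $\beta_0$ be any vector. Put $R=\sum|r_i(\beta_0)|$, computed on $Z$. For each $Z^*\in\mathcal Z_m$ we have $\widehat s\le S(\beta_0)\le R/n$. For fixed $\kappa$, the sets $\{\beta:S(\beta)\le\kappa\widehat s\}$ are bounded uniformly over $Z^*\in\mathcal Z_m$.*

*Proof.* A set $J$ of $n-m$ unchanged observations is admissible, because $n-2m>k$. This proves the first claim.

Let $J'$ attain $S(\beta)\le\kappa\widehat s$. Admissibility of the smaller of $J$ and $J'$ shows that the covariates in $J\cap J'$ span $\mathbb R^p$. Moreover,
$$\sum_{i\in J\cap J'}|\mathbf x_i'(\beta-\beta_0)|\le(\kappa+1)R.$$
The left side is one of finitely many norms of $\beta-\beta_0$, all determined by $Z$. ∎

**LEMMA 5.** *Assume A1–A3 and $\mathbf u\in G$. If $m<(n-k)/2$ and $m\le n/10$, then $\widehat s\asymp S(\beta_0)\asymp\sigma$ for every $Z^*\in\mathcal Z_m$.*

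*Proof.* Lemma 4 and (3.3) give the upper bounds. By (3.3), for every $\beta$ at most $n/8+C\sqrt{nL}\le n/4$ original residuals have absolute value below $\sigma/16$. Every admissible set therefore contains at least $(1/2-1/4-1/10)n$ residuals of absolute value at least $\sigma/16$. ∎

## 5 Ladder estimates

Fix a sufficiently large absolute constant $\kappa_1$, and then a sufficiently large absolute constant $\kappa_2$. For a sample of full rank, the ladder estimate $\widehat\beta$ is obtained in four steps.

- **Step 1.** Compute $\widehat s$.

- **Step 2.** For $m=0,\dots,n$, let $B_m$ be the set of $\beta$ with $S(\beta)\le\kappa_1\widehat s$ that pass the $(\kappa_1,m)$ test for every unit that is an integer power of 2 in $[\widehat s/n,n\widehat s]$.

- **Step 3.** If $\widehat\beta^{ML}=2\beta_1-\beta_2$ for some $\beta_1,\beta_2\in B_0$, put $\widetilde\beta=\widehat\beta^{ML}$. Otherwise let $\widetilde\beta$ be any point of the first nonempty $B_m$.

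- **Step 4.** Put $\gamma=\max(\widehat s^{-1},\widehat s^{-2})$ and $W(u)=e^{-\gamma h(u)}$. Let $\widehat\nu$ maximize $\sum W(r_i(\widetilde\beta)-\nu)$ over $|\nu|\le\kappa_2\widehat s$. If $|\widehat\nu|>\kappa_2\widehat s\sqrt{L/n}$, obtain $\widehat\beta$ by adding $\widehat\nu$ to the intercept of $\widetilde\beta$. Otherwise, or if $\widehat s=0$, put $\widehat\beta=\widetilde\beta$.

The sets $B_m$ increase with $m$. Since $|T|\le n$, the set $B_n$ contains the minimizers of $S$. Step 4 applies an M-estimate of Bianco, García Ben and Yohai (2003) to the intercept alone.

Each step commutes with adding a linear function to the responses. We make $\widehat\beta$ regression equivariant by running the procedure on the least squares residuals and adding back the least squares coefficients. For samples not of full rank, put $\widehat\beta=0$.

**THEOREM 1.** *For every sample $Z$ satisfying A1,*
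$$\varepsilon^*(Z,\widehat\beta)=\frac1n\Big\lceil\frac{n-k}2\Big\rceil.$$
*No regression equivariant estimate has a larger breakdown point at $Z$.*

*Proof.* If $m<(n-k)/2$, Lemma 4 bounds $\widehat s$ and all the sets of Step 2 uniformly on $\mathcal Z_m$. It therefore bounds $\widehat\beta$.

The converse is classical; see Mili and Coakley (1996). Take $\theta\ne0$ orthogonal to $k$ covariate vectors, and divide the other observations into two groups of size at most $\lceil(n-k)/2\rceil$. Either add $t\mathbf x_i'\theta$ to the responses of the first group, or subtract it from those of the second. The values of an equivariant estimate at these two samples differ by $t\theta$, and $t$ is arbitrary. ∎

With $c_n=k/n$, this breakdown point is at least $(1-c_n)/2$. For $k>0$ it exceeds the bound $(1-2c_n)/(2-2c_n)$ stated for the MM-estimate.

**THEOREM 2.** *Assume A1–A3. With probability at least $1-e^{-L}$, the following holds for all integers $0\le m<(n-k)/2$ and all $Z^*\in\mathcal Z_m$. There is $\mu\in\mathbb R$ such that*
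$$\sum_{i=1}^nD_\lambda\big(\mathbf x_i'(\widehat\beta(Z^*)-\beta_0)-\mu\big)\le C(L+m),\qquad\lambda=1+m/L, \tag{5.1}$$
*where the $\mathbf x_i$ are the original covariates.*

*Proof.* Since $D_\lambda\le2$, we may assume $m\le n/10$. Let $\mathbf u\in G$. By Lemma 5, $S(\beta_0)\le\kappa_1\widehat s$, and the units of Step 2 lie in $[\sigma/n^2,n^2\sigma]$ and include $\ell^*$. Lemma 2 and (S) give $\beta_0\in B_m$. Thus $\widetilde\beta$ either belongs to $B_m$ or equals $2\beta_1-\beta_2$ with $\beta_1,\beta_2\in B_m$.

By (S), every point of $B_m$ passes the $(6\kappa_1,m)$ test on $Z$, so Lemma 3(b) applies to it. Lemma 3(a) implies $\Delta_\lambda(t+t')\le4\Delta_\lambda(t)+4\Delta_\lambda(t')$. In both cases, therefore, there is $\widetilde\mu$ with
$$\sum_i\Delta_\lambda\big(\mathbf x_i'(\widetilde\beta-\beta_0)-\widetilde\mu\big)\lesssim L+m. \tag{5.2}$$
Step 4 changes only the intercept, and $D_\lambda\lesssim\Delta_\lambda+1/n$. ∎

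To illustrate, suppose that every $\theta$ whose slopes have Euclidean norm 1 satisfies $|\mathbf x_i'\theta|\ge\eta_0$ for at least $\pi_0n$ indices. By (5.1), the Euclidean error of the slopes is then at most
$$\eta_0^{-1}\sup\{t:D_\lambda(t)\le C(L+m)/(\pi_0n)\}.$$
For $m=0$ and $L=p+\log(n/\delta)$, this is the Hellinger modulus announced in Section 1.

Now fix $\eta_0$ and $\pi_0$, and let $(L+m)/n$ be small. Then (5.2) gives the rate $\sigma(\sqrt{L/n}+m/n)$ for every log-concave density. For exponential errors $D_\lambda(t)\ge1-e^{-|t|/\sigma}$, and the same estimate has the faster rate $\sigma(L+m)/n$.

The next two theorems are proved in the Appendix. The first is a converse to Theorem 2, valid for each design and each density.

**THEOREM 3.** *Assume A1 and A2. Let $L\ge3$, $\lambda\ge1$ and $\sum D_\lambda(\mathbf x_i'\theta)\le\lambda L/100$. Let $\|\cdot\|$ be any seminorm, and let $\beta^\dagger$ be any estimate, possibly depending on $f$ and the original design. For at least one of $\beta_0=0$ and $\beta_0=\theta$, with probability greater than $e^{-L}$ there is $Z^*\in\mathcal Z_{\lambda L}$ such that*
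$$\|\beta^\dagger(Z^*)-\beta_0\|\ge\|\theta\|/2.$$
*If $\lambda=1$ and $\max|\mathbf x_i'\theta|\le\sigma/8$, this holds with $Z^*=Z$.*

Apply Theorem 3 with $L$ replaced by $C'L$, where $C'$ is 100 times the constant in (5.1), and take any seminorm of the slopes. Half of any error permitted by (5.1) can then be forced on every estimate, with probability greater than $e^{-C'L}$, by $C'(L+m)$ outliers. This is the sense in which Theorem 2 is optimal. For $m\ge L$, the two numbers of outliers have the same order. For $m<L$, the comparison uses a multiple of $L$ outliers, unless the last clause of Theorem 3 applies.

**THEOREM 4.** *Assume A1, A3 and the LGR model with any $\alpha>0$.*

(a) *With probability at least $1-e^{-L}$, $\widehat\beta(Z)=\widehat\beta^{ML}(Z)$.*

(b) *In Theorem 2, whenever also $m\le\epsilon_0n$, one may take*
$$|\mu|\lesssim\sigma\big(\sqrt{L/n}+m/n\big).$$

Part (b) controls the intercept. We do not claim that its first term is optimal as $\alpha\to0$.

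Finally, let $p$ and $\alpha$ be fixed, and let the covariates be i.i.d., independent of the errors, with $E(\mathbf x\mathbf x')$ finite and nonsingular. With $L=p+\log n$, part (a) shows that $\widehat\beta$ has the limit distribution of the MLE:
$$\sqrt n(\widehat\beta-\beta_0)\longrightarrow^DN\big(0,\alpha^{-1}E(\mathbf x\mathbf x')^{-1}\big).$$
Its asymptotic efficiency is therefore one.

## 6 Appendix

Besides symmetrization and Dudley's entropy integral, we use two standard results.

- A class of functions bounded by 2, whose subgraphs have VC dimension $O(p)$, can be covered by $(C/\epsilon)^{Cp}$ balls of radius $\epsilon\le1$ in $L^2(Q)$, for every probability $Q$ (van der Vaart and Wellner (1996), Theorem 2.6.7). This applies to clipped linear functions and to indicators of half-spaces.

- Let $M$ be the supremum of the absolute values of a countable family of sums of independent centered variables. If the summands are bounded by $C$ and each sum has variance at most $v$, then $M\lesssim EM+\sqrt{vy}+y$ with probability at least $1-e^{-y}$. This is Talagrand's inequality; see Klein and Rio (2005).

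We also need a geometric lemma. Its proof combines random sampling as in Clarkson and Shor (1989), the leverage bound for subsamples of Cohen et al. (2015), and a Gaussian change of measure as in Audibert and Catoni (2011).

**LEMMA 6.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ and $K\ge p$. Let $\Theta$ be a finite subset of $\Theta_K=\{\theta:\sum\omega(\xi_i'\theta)\le K\}$. There is a set $J$ of at most $22K$ indices such that $\sum_{i\notin J}(\xi_i'\theta)^2\le64K$ for at least $e^{-6p}|\Theta|$ elements of $\Theta$.*

*Proof.* Choose $\epsilon>0$ with $\epsilon\|\theta\|^2\le1$ on $\Theta$, and put $q=p/(2K)$. Under a probability $P$, include each index in a set $R$ independently with probability $q$. Then draw $\vartheta\sim N(0,A_R^{-1})$, where $A_R=\epsilon I+\sum_{i\in R}\xi_i\xi_i'$. Put
$$H_i=\xi_i'A_R^{-1}\xi_i,\qquad J=\{i:H_i>1\text{ or }|\xi_i'\vartheta|>1\}.$$
By averaging, it suffices to show, for each $\theta\in\Theta$, that $J$ satisfies both inequalities with probability at least $e^{-6p}$.

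Let $O=\{i:|\xi_i'\theta|>1\}$, so that $|O|\le K$. Under a second probability $Q$, condition $R$ to avoid $O$ and draw $\vartheta\sim N(\theta,A_R^{-1})$. The Kullback–Leibler divergence is
$$KL(Q,P)=-|O|\log(1-q)+\tfrac12E_Q\,\theta'A_R\theta\le2qK+\tfrac12(1+qK)\le2p.$$

Let $H_i^-=\xi_i'A_{R\setminus\{i\}}^{-1}\xi_i\ge H_i$. This variable is independent of the event $i\in R$. On that event,
$$H_i=H_i^-/(1+H_i^-)\ge\min(1,H_i^-)/2.$$
Since $\sum_{i\in R}H_i\le p$, we obtain $\sum_{i\notin O}E_Q\min(1,H_i)\le2p/q=4K$. Consequently the variable
$$U=\#\{i:H_i>1\}+\sum_{H_i\le1}\big(\xi_i'(\vartheta-\theta)\big)^2$$
has $E_QU=\sum_iE_Q\min(1,H_i)\le5K$. Thus $Q(U\le10K)\ge1/2$.

If $U\le10K$, the inequality $\omega(a)\le2\omega(b)+2(a-b)^2$ gives
$$|J|+\sum_{i\notin J}(\xi_i'\vartheta)^2\le2K+2U\le22K,$$
and then $\sum_{i\notin J}(\xi_i'\theta)^2\le44K+2U\le64K$. Finally, every event $\mathcal E$ satisfies $KL(Q,P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. Hence $P(U\le10K)\ge e^{-4p}/4\ge e^{-6p}$. ∎

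**Proof of Lemma 1.** First fix the pairs $(\xi_i,\varphi_i)$. Let $K\ge p$, and let $\tau$ denote clipping to $[-2,2]$. The vectors $(\tau(\xi_i'\theta))_i$, $\theta\in\Theta_K$, have Euclidean norm at most $2\sqrt K$.

Take an $r$-separated family of these vectors, with $r\le4\sqrt K$, and keep the fraction supplied by Lemma 6. Outside $J$, the retained vectors lie in a 1-Lipschitz image of a ball of radius $8\sqrt K$ and dimension at most $p$. On $J$, the VC bound applies to at most $22K$ coordinates. Each restriction can thus be covered by $(C\sqrt K/r)^{Cp}$ sets of diameter $r/2$. It follows that the original family has at most $(C\sqrt K/r)^{Cp}$ elements.

Since $\varphi_i=\varphi_i\circ\tau$ is 2-Lipschitz, a covering bound of the same form holds for the vectors $(\varphi_i(\xi_i'\theta))_i$. It survives multiplication by $1\{\mathbf x_i'\eta\le0\}$: for each center $\mathbf v$ of a cover, apply the VC bound to the indicators with weights proportional to $v_i^2$. By Dudley's integral, the expected supremum of the Rademacher sums over this class is at most $C\sqrt{pK}$.

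Now let the pairs be random. Let $M_K$ be the supremum of the left side in Lemma 1 over all $\eta$ and all $\theta$ with $V_0(\theta)\le K$. Put
$$\widehat K=\max\Big\{K,\ \sup_{V_0(\theta)\le K}\sum_i\omega(\xi_i'\theta)\Big\}.$$
Symmetrization gives $EM_K\lesssim(pE\widehat K)^{1/2}$. As in Bartlett, Bousquet and Mendelson (2005), we apply this bound to the squares, that is, to $\varphi_i=\omega$. We obtain $E\widehat K\le K+C(pE\widehat K)^{1/2}$, and so $E\widehat K\lesssim K$. Therefore $EM_K\lesssim\sqrt{pK}$.

Since $\varphi_i^2\lesssim\omega$, Talagrand's inequality gives $M_K\le C_A\sqrt{KL}$ with probability at least $1-e^{-(A+1)L}$, for each $K\ge L$. Take a union over $K=L,2L,\dots,nL$, and for each $\theta$ use the least such $K\ge V_0(\theta)$. ∎

**Proof of Lemma 2.** The first bound in (3.3) follows from the exponential tails of $u_i/\sigma$ and Chernoff's inequality. The second follows from the VC bound, Dudley's integral and Talagrand's inequality. With suitable constants, each fails with probability at most $e^{-5L}$.

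Fix a ladder. Put $m_i=E\psi(u,z_i)$ and $n_-=\#\{i:z_i\le0\}$. With indices read modulo $n$,
$$T(\mathbf u,\theta)=\frac{n_-}n\sum_i[\psi(u_i,z_i)-m_i]-\frac1n\sum_{d=1}^n\sum_i1\{z_i\le0\}[\psi(u_i,z_{i+d})-m_{i+d}].$$
Lemma 1 applies to every sum over $i$, with $\xi_i=s(u_i)\mathbf x_{i+d}$ (and $d=0$ in the first sum). In each case $V_0(\theta)=\sum_iE\omega(z_is(u))$. Hence $|T|\lesssim\sqrt{LV_0}+L$. The same vectors, with $\varphi_i=\omega$, give $V\ge V_0/2-CL$. Thus $|T|\lesssim\sqrt{LV}+L$.

Take a union over both signs, the permitted units, all $(n_j)$, and all $a_0$ in a grid of mesh $\sigma n^{-5}$ on $[-n^4\sigma,n^4\sigma]$. There are at most $n^C$ cases.

For any other $a_0$ in this interval, move the ladder right to the next grid point. This does not increase $V$. It changes $T$ by at most 1, because $\psi$ is $(2n^3/\sigma)$-Lipschitz in $r$. If $|a_0|>n^4\sigma$, then (3.3) places all the errors on one side of $[a_0,a_N+3\ell_N]$, and $T=0$. ∎

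**Proof of Lemma 3.** Write $\ell=\ell^*$.

*A ladder fitted to $f$.* Let $c_0$ be the median of $F$. For $1\le j\le N$, let $c_j$ be the largest $v$ such that
$$\bar F(v)\ge1/n,\qquad\bar F(v+\ell_j)\ge\bar F(v)/2. \tag{6.1}$$
The ratio $\bar F(v+\ell_j)/\bar F(v)$ is nonincreasing in $v$, and $c_0$ satisfies (6.1) for every $j\ge0$. Thus $c_0\le c_1\le\dots\le c_N$, and (6.1) holds for all $v\le c_j$.

Put $q_j=\bar F(c_j)$. For $j\ge1$, either $q_j=1/n$ or $\bar F(c_j+\ell_j)=q_j/2$. From (6.1) and the monotonicity of $f/\bar F$,
$$\bar F(c_j-9\ell_j)\le2^9q_j,\qquad f(v)/\bar F(v)\le1/\ell_j\quad(v\le c_j). \tag{6.2}$$

Choose successively $a_j\in[c_j-8\ell_j,c_j-7\ell_j]$ so that $n_j=(a_j-a_{j-1})/\ell_j$ is an integer. Then
$$6\le n_j\le9+(c_j-c_{j-1})/\ell_j.$$
Since $c_1-c_0\le\sigma\log n$, we have $n_1\le n$. For $j\ge2$, either $c_j=c_{j-1}$, or $\bar F$ is at least halved in each step of length $\ell_{j-1}$ beyond $c_{j-1}$. Hence $n_j\le11+2\log_2(q_{j-1}/q_j)$. Summing over $j$ proves (3.1), so $(a_j)$ is a ladder.

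The intervals $I_j=[a_j+\ell_j,a_j+2\ell_j]$ are disjoint, and $F\ge1/4$ on them. Use (2.1), comparing $I_j$ with $[c_j,c_j+\ell_j]$ when $j\ge1$. This gives
$$P(u\in I_0)\ge1/512,\qquad P(u\in I_j)\ge(q_j-1/n)/8\quad(j\ge1). \tag{6.3}$$

Define
$$\bar s(u)=\max\{1/\ell_j:\ j=0\text{ or }u>c_j-9\ell_j\},\qquad v_+(t)=E\,\omega(t\bar s(u)).$$
By (6.2), $P(\bar s(u)\ge1/\ell_j)\lesssim q_j$. These events are nested, so all levels with $\ell_j<|t|$ can be bounded through the last level with $\ell_j\ge|t|$. Thus
$$v_+(t)\lesssim\omega(t/\ell)+\sum_{j\ge1:\ \ell_j\ge|t|}q_jt^2/\ell_j^2. \tag{6.4}$$
Moreover,
$$|t|\bar s(u)\le1/2\quad\Longrightarrow\quad s(u-t)\le\ell\,\bar s(u). \tag{6.5}$$
Indeed, if $\bar s(u)=1/\ell_j$ with $j<N$, then $u-t\le c_{j+1}-8\ell_{j+1}\le a_{j+1}$. The case $j=N$ is immediate.

Let $v_-$ be the analogue of $v_+$ for $-u$, and set
$$b(t)=\rho(\lambda|t|/\ell)\rho(|t|/\ell),\qquad \Delta_\lambda(t)=b(t)+\frac{v_+(\lambda t)+v_-(\lambda t)}\lambda.$$

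*Part (a).* Only the last inequality needs proof, and we may take $t>0$. If $\lambda t\ge\ell_1$ or $\lambda t<\ell_N$, it follows from (2.3). Otherwise choose $j\ge1$ with $\ell_j/2\le\lambda t<\ell_j$. Let $c_j^-$ be the point of the left tail that corresponds to $c_j$. We split the integral (2.2) into three ranges.

Consider first $v>c_j$, and put $w=c_j-t$. By unimodality, (2.1) and (6.2),
$$\int_{c_j}^\infty|f-f_t|\le2t\sup_{v\ge w}f(v)\le8tf(w)\le\frac{8t}{\ell_j}\bar F(w)\le\frac{32}\lambda v_+(\lambda t).$$
The last step uses $\bar s\ge1/\ell_j$ on $(w,\infty)$. The range $v-t<c_j^-$ is symmetric.

In the remaining range, $[v-t,v]\subset[c_j^-,c_j]$, where $f$ is positive and absolutely continuous. By the Cauchy–Schwarz inequality, this range contributes at most
$$2\lambda\int(\sqrt f-\sqrt{f_t})^2\le\frac{\lambda t^2}2\int_{c_j^-}^{c_j}(f'/f)^2f.$$
Since $f/\bar F$ is nondecreasing, $-f'/f\le f/\bar F$ almost everywhere. For $v\le c_j$, apply (6.2) at the least $j'\ge1$ with $v\le c_{j'}$. This gives $f(v)/\bar F(v)\le\min(2\bar s(v),1/\ell_j)$. Therefore $(\lambda tf'/f)^2\le4\omega(\lambda t\bar s)$ where $f'\le0$, and the reflected bound holds where $f'>0$. The contribution is at most $2(v_+(\lambda t)+v_-(\lambda t))/\lambda$.

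*Part (b).* Obtain $\theta$ from $\beta-\beta_0$ by subtracting $\mu$ from its intercept. Put
$$t_i=\mathbf x_i'\theta,\qquad \theta_\pm=\pm\lambda\theta/\ell,\qquad Y=\sum_i\big[b(t_i)+v_+(\lambda t_i)/\lambda\big].$$
Both $\mathbf u$ and $\mathbf u-\mathbf t$ satisfy (3.2) for the ladder just constructed. The applications of Lemma 1 below are uniform in $\theta$. Counting all values of $m$, there are $O(n)$ of them.

We first bound $V$. By (6.5), for $\mathbf r=\mathbf u$ and for $\mathbf r=\mathbf u-\mathbf t$,
$$V(\mathbf r,\theta_\pm)\le\frac1n\sum_{d=1}^n\sum_i\omega(\lambda t_{i+d}\bar s(u_i))+4\sum_i\omega(\lambda t_i\bar s(u_i))\lesssim\lambda Y+L.$$
The last step is Lemma 1 with $\xi_i=\bar s(u_i)\mathbf x_{i+d}$ and $\varphi_i=\omega$.

Next put
$$\Gamma_i=\big|\psi(u_i,\lambda|t_i|/\ell)-\psi(u_i-t_i,\lambda|t_i|/\ell)\big|.$$
At least half of the $t_i$ are nonpositive, and at least half are nonnegative. Since $\psi$ is monotone in its first argument,
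$$T(\mathbf u,\theta_+)-T(\mathbf u-\mathbf t,\theta_+)\ge\frac12\sum_{t_i>0}\Gamma_i,\qquad
T(\mathbf u-\mathbf t,\theta_-)-T(\mathbf u,\theta_-)\ge\frac12\sum_{t_i<0}\Gamma_i.$$
As $L+m=\lambda L$, (3.2) yields
$$\sum_i\Gamma_i\lesssim\kappa\big(\sqrt{\lambda LY}+\lambda L\big). \tag{6.6}$$

For a lower bound, let $\chi(y)=\rho(|y|)[\rho(|y|)-\rho(|y|/2)]$. This function equals $y^2/2$ on $[-1,1]$ and vanishes outside $[-2,2]$. If $u_i\in I_j$, then $3\Gamma_i\ge w_j(\lambda|t_i|/\ell)\rho(|t_i|/\ell_j)$. Since $\rho(y/\lambda)\ge\rho(y)/\lambda$, we obtain
$$3\sum_i\Gamma_i\ge\sum_i1\{u_i\in I_0\}b(t_i)+\frac1\lambda\sum_i\sum_{j\ge1}1\{u_i\in I_j\}\chi(\lambda t_i/\ell_j).$$
For fixed $\theta$, the right side has expectation at least $cY-C$. This follows from (6.3), (6.4) and $b(t)\ge\omega(\lambda t/\ell)/\lambda$.

Apply Lemma 1 to the first sum with $\xi_i=1\{u_i\in I_0\}\mathbf x_i/\ell$ and $\varphi_i(y)=\rho(\lambda|y|)\rho(|y|)$. Here $V_0(\theta)\le Y$. For the second sum take $\varphi_i=\chi$, with $\xi_i=\mathbf x_i/\ell_j$ if $u_i\in I_j$ for some $j\ge1$, and $\xi_i=0$ otherwise. Here $V_0(\lambda\theta)\le\lambda Y$. Therefore, uniformly in $\theta$,
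$$\sum_i\Gamma_i\ge cY-C\big(\sqrt{LY}+L\big).$$
Together with (6.6), this gives $Y\lesssim\kappa^2\lambda L$. The same argument for the negated residuals bounds the terms containing $v_-$. ∎

**Proof of Theorem 3.** Put $f_i=f_{\mathbf x_i'\theta}$ and $d_i=D_\lambda(\mathbf x_i'\theta)$. We construct an intermediate density $g_i$ for each observation.

If $d_i>1/4$, take $g_i=f$. Otherwise let $\widetilde g_i$ equal $f$ on $\{\lambda|f-f_i|>f+f_i\}$ and $f_i$ elsewhere. Then
$$\|\sqrt{\widetilde g_i}-\sqrt f\|_2^2\le d_i/\lambda,\qquad\|\widetilde g_i-f_i\|_1\le d_i.$$
Normalize $\widetilde g_i$ to a density $g_i$. This at most doubles each of the two norms. In both cases,
$$\int\sqrt{fg_i}\ge e^{-4d_i/\lambda},\qquad\tfrac12\|g_i-f_i\|_1\le4d_i.$$

Let $\mathbf y,\mathbf y',\mathbf y''$ have densities $\prod f$, $\prod g_i$ and $\prod f_i$. Two densities $P,Q$ satisfy $\int\min(P,Q)\ge\frac12(\int\sqrt{PQ})^2$. We can therefore couple $\mathbf y$ and $\mathbf y'$ so that they agree with probability at least $e^{-0.08L}/2$.

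Couple $\mathbf y'$ and $\mathbf y''$ maximally and independently in each coordinate. The expected number of disagreements is at most $0.04\lambda L$. By Chernoff's inequality, their number exceeds $\lambda L$ with probability at most $(0.04e)^{\lambda L}\le e^{-2L}$.

Thus $\mathbf y$ and $\mathbf y''$ differ in at most $\lambda L$ coordinates with probability greater than $2e^{-L}$. On this event, $\mathbf y''$ is a permitted sample under both parameter values. The value of $\beta^\dagger$ there is at distance at least $\|\theta\|/2$ from one of them, which proves the first claim.

Under the conditions of the last clause, (2.3) gives $d_i\le1/4$. Since $\lambda=1$, we have $g_i=f_i$, and no replacement is needed. ∎

**Proof of Theorem 4.** We prove (b) first. Let $\mathbf u\in G$, and write $\mathbf x_i'(\widetilde\beta-\beta_0)=t_i+\widetilde\mu$ as in (5.2). Use Lemma 3(a), and apply the Cauchy–Schwarz inequality to the terms with $\lambda|t_i|\le\sigma$. This gives
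$$\sum_i\min(1,|t_i|/\sigma)\lesssim\sqrt{nL}+m.$$
Let $F^*$ be the empirical distribution function of the numbers $r_i(\widetilde\beta)+\widetilde\mu$ on $Z^*$. By (3.3),
$$\sup|F^*-F|\le\epsilon:=C\big(\sqrt{L/n}+m/n\big). \tag{6.7}$$
The number $\epsilon$ is small when $\epsilon_0$ is small. The same bound holds for each $\beta\in B_m$, with its median $\mu$ from Lemma 3.

For such a $\beta$, more than $3n/4$ of the numbers $r_i(\beta)+\mu$ lie in $[-4\sigma,4\sigma]$. Since $S(\beta)\le\kappa_1\widehat s$, at least $n/4$ residuals have absolute value at most $4\kappa_1\widehat s$. Hence $|\mu|\lesssim\sigma$. It follows that $|\widetilde\mu|\le\kappa_2\widehat s$, so $-\widetilde\mu$ is a competitor in Step 4.

Put $\delta=\widehat\nu+\widetilde\mu$. Then $\int[W(v-\delta)-W(v)]\,dF^*(v)\ge0$. Integration by parts and (6.7) give
$$E[W(u)-W(u-\delta)]\le\epsilon\,\mathrm{TV}\big(W(\cdot-\delta)-W\big), \tag{6.8}$$
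where TV denotes the total variation of a function.

By Lemma 5, $\gamma\asymp\alpha$. Put $\zeta=\min(1,\alpha^{-1/2})$, so that $\alpha\zeta\asymp1/\sigma$. The inequality $|e^u-1|\lesssim\sqrt{h(u)}+h(u)$ gives $|W'|\lesssim1/\zeta$. Also $W''/W$ is quadratic in $e^u$, so $W'$ has at most three monotone pieces. Since $\mathrm{TV}(W)=2$, the right side of (6.8) is at most $C\epsilon\min(1,|\delta|/\zeta)$.

Evaluating a gamma integral gives
$$EW(u-\delta)=\frac{g(0,\alpha)}{g(0,\alpha+\gamma)}e^{-\Phi(\delta)},\qquad\Phi(0)=0,\qquad\Phi'(\delta)=\frac{\alpha\gamma(e^\delta-1)}{\alpha e^\delta+\gamma}.$$
The first factor is of order 1, and $\Phi(\delta)\asymp\alpha\min(\delta^2,|\delta|)$. The left side of (6.8) is therefore at least $c\min(1,|\delta|/\zeta)\min(1,|\delta|/\sigma)$. We conclude that
$$|\widehat\nu+\widetilde\mu|\lesssim\sigma\epsilon, \tag{6.9}$$
with a constant independent of $\kappa_2$. This proves (b), whether or not Step 4 changes the intercept.

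For (a), let $\widehat{\mathbf u}$ be the vector of maximum likelihood residuals, and put $\mathbf u^\circ=(\mathbf u+\widehat{\mathbf u})/2$. Let $\pi$ be the joint density of the errors, and let $\mathcal X$ be the column space of the design. The point $\widehat{\mathbf u}$ maximizes $\pi$ on the coset $\mathbf u+\mathcal X$, and depends only on that coset.

On each coset, the map $\mathbf u\mapsto\mathbf u^\circ$ contracts distances by $1/2$. The density of $\mathbf u^\circ$ at $\mathbf z$ is therefore $2^p\pi(2\mathbf z-\widehat{\mathbf z})$, where $\widehat{\mathbf z}$ is the maximizer on the coset of $\mathbf z$. As $\mathbf z$ is the midpoint of $2\mathbf z-\widehat{\mathbf z}$ and $\widehat{\mathbf z}$, log-concavity bounds this density by $2^p\pi(\mathbf z)$. Both $\mathbf u$ and $\mathbf u^\circ$ thus belong to $G$, except with probability at most $(1+2^p)e^{-3L}\le e^{-L}$.

The vector $\mathbf u^\circ$ consists of the residuals of $\beta_1=(\beta_0+\widehat\beta^{ML})/2$. Since $G$ does not depend on the regression parameter, the proof of Theorem 2 shows that both $\beta_0$ and $\beta_1$ lie in $B_0$. Step 3 then selects $\widetilde\beta=2\beta_1-\beta_0=\widehat\beta^{ML}$.

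It remains to check that Step 4 makes no change. Let $\mu_1$ be a median of the $\mathbf x_i'(\beta_1-\beta_0)$, so that we may take $\widetilde\mu=2\mu_1$. By (3.3) and (6.7), the empirical distribution functions of the $u_i^\circ$ and of the $u_i^\circ+\mu_1$ are both within $C\sqrt{L/n}$ of $F$. Between the quartiles, $f\ge1/(4\sigma)$ by (2.1). Hence $|\mu_1|\lesssim\sigma\sqrt{L/n}$. Now (6.9) gives $|\widehat\nu|\le\kappa_2\widehat s\sqrt{L/n}$ for $\kappa_2$ large, and so $\widehat\beta=\widehat\beta^{ML}$. ∎
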